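# Which Markowitz portfolios can a Volterra kernel produce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quadratic Volterra models of Abi Jaber, Miller and Pham, the mean-variance optimal portfolio is given by an operator formula in which the role of the kernel is hard to read. We ask which portfolios can arise as the kernel varies. We consider matrix convolution kernels and a flat initial curve, and we assume that the two coefficient matrices of the Riccati equation are positive definite. The initial portfolio is then governed by a square gain matrix. For every kernel and every horizon, this gain satisfies the same algebraic Riccati inequality, which defines a matrix ball. Conversely, every $H^1$ path from the origin in the interior of the ball is the gain, as a function of the horizon, of exactly one kernel. For diagonal kernels with completely monotone, non-integrable entries, the gain converges as the horizon grows, and the limit depends on the kernel only through a rotation. With one fractional factor of Hurst index $H\in(0,1/2)$, the limit is the Markovian gain and the gap is of exact order $T^{-1-2H}$. With several factors of distinct indices, only the ranking of the indices survives when the size of the kernel tends to zero or infinity. For two uncorrelated stocks with leverage in $(-1/\sqrt2,0)$, we prove the numerically observed switch from the rough to the smooth asset, and show that the preference for the smooth asset vanishes in the limit.

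## 1 Introduction

The evidence that volatility is rough (Gatheral et al., 2018) has brought Volterra processes into portfolio choice. Han and Wong (2019) solved the Markowitz problem in the Volterra Heston model. Abi Jaber, Miller and Pham (2021), henceforth AMP, treated several assets and introduced the quadratic class, which contains the rough Stein–Stein model. Later work covers power utility (Aichinger and Desmettre, 2021), jumps (Dro and Gnabeyeu, 2026) and infinite-horizon consumption (Abi Jaber et al., 2026). Operator and integral Riccati equations are also available for linear-quadratic control with memory (Hamaguchi and Wang, 2022; Gomoyunov, 2022).

These works compute the strategy for a given kernel. In the quadratic class, the influence of the kernel has been explored by simulation. Motivated by the backtests of Glasserman and He (2020), AMP compare a rough and a smooth asset. For uncorrelated stocks they find that the rough one is favoured at short horizons and the smooth one at long horizons. For Markovian factors, long-horizon portfolios are described by an algebraic Riccati equation (Kim and Omberg, 1996; Guasoni and Robertson, 2012). We know of no counterpart for Gaussian Volterra factors.

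We therefore let the kernel vary, keep all other parameters fixed, and ask:

(i) Which optimal portfolios can occur, and do they determine the kernel?

(ii) How much of the kernel still matters to an investor with a distant horizon?

**Main contributions.** We work with $N$ factors, convolution kernels, a flat initial curve, zero interest rate and the non-degeneracy condition (2.2). The hedging part of the initial portfolio is determined by an $N\times N$ gain matrix $P_T$. It need not be symmetric. We obtain:

- **A description of all term structures $T\mapsto P_T$** (Theorem 3.1). They satisfy
$$\operatorname{Ric}(P_T):=Q+A^\top P_T+P_T^\top A-P_T^\top MP_T\ge0,$$
where $Q,A,M$ do not involve the kernel. Every $H^1_{\rm loc}$ path from $0$ that satisfies the strict inequality comes from exactly one kernel. This kernel may be non-diagonal and may change sign.
- **The long-horizon limit** (Theorem 4.1). For an integrable kernel, the limit is fixed by the total mass of the kernel up to an orthogonal matrix. For a class of non-integrable kernels that includes the fractional ones, it solves $\operatorname{Ric}(P)=0$. These are $N(N+1)/2$ equations in $N^2$ unknowns, and the kernel only selects the remaining orthogonal matrix.
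- **Explicit results for diagonal fractional kernels** with indices in $(0,1/2)$. We find the exact asymptotics of $\operatorname{Ric}(P_T)$ (Theorem 5.1). For distinct indices and a very large or very small kernel, the long-horizon gain tends to a Cholesky-type factor ordered by roughness (Theorem 5.2). We also compute the rotation in a two-factor example.

**Outline of the paper.** Section 2 introduces the model and the gain. Section 3 treats finite horizons, Section 4 the long-horizon limit, and Section 5 fractional kernels. Section 6 returns to the two-asset experiment of AMP. The Appendices contain a verification argument and the technical proofs.

**Notations.** For a kernel $K$ we write $(\mathbf Kf)(t)=(K*f)(t)=\int_0^tK(t-s)f(s)ds$. Its adjoint on $L^2(0,T)$ is $(\mathbf K^*f)(t)=\int_t^TK(s-t)^\top f(s)ds$. Operators act on matrix functions column by column, and $\langle f,g\rangle=\int_0^Tf^\top g$. The identity matrix $I$ is also viewed as a constant function. Functions on $[0,T]$ are extended by zero. The constant $c$ may change from line to line.

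## 2 Formulation of the problem

There are $d$ stocks with $dS_t=\operatorname{diag}(S_t)\sigma_t(\lambda_tdt+dB_t)$, and the interest rate is zero. Let $W^k=C_k^\top B+\sqrt{1-|C_k|^2}B^{\perp,k}$ for $k\le N$, where $B$ and $B^\perp$ are independent Brownian motions. Let $C\in\mathbb R^{N\times d}$ have rows $C_k^\top$, and write $d\langle W\rangle_t=Udt$. The matrix $\sigma_t$ is linear in $Y_t$, where
$$Y_t=Y_0+\int_0^tK(t-s)(DY_sds+\eta\,dW_s),\qquad\lambda_t=\Theta Y_t,\tag{2.1}$$
and $K\in L^2_{\rm loc}(\mathbb R_+,\mathbb R^{N\times N})$. All kernels below belong to this space.

If $\pi$ denotes the amounts invested and $\alpha=\sigma^\top\pi$, wealth follows $dX_t=\alpha_t^\top(\lambda_tdt+dB_t)$ with $X_0=x_0$. A progressive $\alpha$ is admissible if $\int_0^T|\alpha|^2<\infty$ a.s. and $\mathbb E\sup_{t\le T}X_t^2<\infty$. Let $V(m)$ be the infimum of $\operatorname{Var}X_T$ over admissible strategies with $\mathbb EX_T=m$.

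Set $A=D-2\eta C\Theta$. **We assume throughout that**
$$Q:=\Theta^\top\Theta>0,\qquad M:=2\eta(U-2CC^\top)\eta^\top>0.\tag{2.2}$$
AMP assume $U-2CC^\top\ge0$. (We transpose $C$ in their formulas where the dimensions require it.) Every triple $(Q,A,M)$ with $Q,M>0$ occurs: take $d=N$, $C=I/2$, $\Theta=Q^{1/2}$, $\eta=M^{1/2}$ and $D=A+\eta\Theta$.

**The gain.** On $L^2([0,T],\mathbb R^N)$ define
$$\mathcal N_T=(\mathrm{Id}-\mathbf KA)Q^{-1}(\mathrm{Id}-\mathbf KA)^*+\mathbf KM\mathbf K^*.$$
To a function $w$ we associate the *triple*
$$p=\mathbf K^*w,\qquad y=Q^{-1}(w-A^\top p),\qquad v=Ay-Mp.$$
Then
$$\mathcal N_Tw=y-\mathbf Kv,\qquad\langle w,\mathcal N_Tw\rangle=\int_0^T(y^\top Qy+p^\top Mp)\ge c_0\big(\|w\|_2^2+\|v\|_2^2\big),\tag{2.3}$$
where $c_0>0$ depends only on $(Q,A,M)$. Thus $\mathcal N_T$ is invertible, and $-\mathcal N_T^{-1}$ is the operator $\boldsymbol\Psi_0$ of AMP. Put
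$$\mu_T=(\mathcal N_T^{-1}K)^\top,\qquad P_T=\int_0^T\mu_T=\langle K,\mathcal N_T^{-1}I\rangle,\qquad\Pi_T=\langle I,\mathcal N_T^{-1}I\rangle.$$
We call $P_T$ the *gain*.

Suppose that $Y$ is continuous. Let $g_t(s)=Y_0+\int_0^tK(s-u)(DY_udu+\eta\,dW_u)$ for $s\ge t$, and set
$$Z_t=-2\eta^\top\int_0^{T-t}\mu_{T-t}(s)g_t(t+s)ds,\qquad h_t=\lambda_t+C^\top Z_t.$$
In this notation, AMP (Lemma 5.7) provides a process $0<\Gamma\le1$ with
$$d\Gamma_t=\Gamma_t\big(|h_t|^2dt+Z_t^\top dW_t\big),\qquad\Gamma_T=1,\qquad\Gamma_0\le e^{-Y_0^\top\Pi_TY_0}.\tag{2.4}$$

Their optimality theorem needs an exponential moment, which restricts the horizon. The next statement removes this restriction, with optimality understood in the $L^2$ closure as in Černý and Kallsen (2007). We do not assert that $\alpha^*$ itself is admissible.

**Proposition 2.1.** *Let $Y$ be continuous and $Y_0\ne0$. For every $T>0$, $V(m)=\Gamma_0(m-x_0)^2/(1-\Gamma_0)$. Let $X^*$ be the wealth generated by*
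$$\alpha_t^*=h_t(\xi^*-X_t^*),\qquad\xi^*=\frac{m-\Gamma_0x_0}{1-\Gamma_0}.$$
*Then $X_T^*$ has mean $m$ and variance $V(m)$. It is the $L^2$ limit of the terminal wealths along every minimizing sequence.*

*Proof.* See Appendix A. ∎

The direction of the initial portfolio is therefore
$$h_0=(\Theta-2C^\top\eta^\top P_T)Y_0.\tag{2.5}$$
If $C$ has rank $N$, the map $Y_0\mapsto h_0$ determines $P_T$. At a later date, $P_{T-t}$ gives in the same way the response of $h_t$ to a parallel shift of the curve $g_t$.

## 3 A generic description of the gain

Define
$$\Lambda=Q+A^\top M^{-1}A,\qquad O(P)=M^{-1/2}(MP-A)\Lambda^{-1/2}.$$
Completing the square gives
$$\operatorname{Ric}(P)=\Lambda^{1/2}\big(I-O(P)^\top O(P)\big)\Lambda^{1/2}.$$
So $\{\operatorname{Ric}\ge0\}$ is an affine image of the set of contractions, and $\{\operatorname{Ric}=0\}$ corresponds to the orthogonal matrices.

Our method is to differentiate with respect to each end of the time interval. It goes back to Krein (1955) and to the Chandrasekhar equations of filtering; see Kailath (1973), Casti (1975) and Kailath et al. (1978). The closest earlier work concerns Dirac systems. When $A=0$ and $Q=M=I$, $\mathcal N_T$ is the operator with which Fritzsche et al. (2011, Theorems 3.10 and 3.14) recover a bounded potential of a skew-self-adjoint Dirac system. In that case (3.1) below is such a system at spectral parameter zero, and (3.2) expresses its unitarity. Sakhnovich (2016) treats locally square-integrable potentials in the self-adjoint case.

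The correspondence between $K$ and $b$ below is thus a version of a known mechanism, and we prove it directly in the form we need. What appears to be new is its identification with the Markowitz gain and the resulting classification.

**Theorem 3.1.**

1. *For every kernel $K$ there is a matrix function $b\in L^2_{\rm loc}$, defined in the proof, such that $P$ is the first component of the solution of*
$$\dot P=b^\top QE,\qquad\dot E=b(A-MP),\qquad P_0=0,\quad E_0=I.\tag{3.1}$$
*Moreover,*
$$\operatorname{Ric}(P_T)=E_T^\top QE_T=\dot\Pi_T,\qquad T\ge0.\tag{3.2}$$
*In particular, $O(P_T)$ is a contraction.*
2. *The map $K\mapsto b$ is a bijection of $L^2_{\rm loc}$. Hence the term structures of the gain are exactly the first components of solutions of (3.1).*
3. *Let $P\in H^1_{\rm loc}$ satisfy $P_0=0$ and $\operatorname{Ric}(P_T)>0$ for all $T$. Then $P$ is the gain of exactly one kernel. If $P$ is $C^2$, the corresponding process $Y$ has a continuous version.*

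The set $\{\operatorname{Ric}>0\}$ is convex and contains $0$. By part 3, each of its points is a gain at any prescribed positive horizon, so the inequality $\operatorname{Ric}(P_T)\ge0$ is sharp.

For $g\in L^2_{\rm loc}$, let $w_T^g=\mathcal N_T^{-1}g$, and let $v_T^g$ be the last component of its triple. Put
$$\Phi(K,g)(T)=\int_0^TK(T-s)v_T^g(s)ds,\qquad\mathcal Jg=g+\Phi(K,g).$$
Let $T\le T_0$, and let $K,K',g,g'$ have norm at most $r$ in $L^2(0,T)$. The bounds $\|\mathbf K\|\le\sqrt T\|K\|_2$ and $\|\mathcal N_T^{-1}\|\le1/c_0$ give
$$|\Phi(K,g)(T)-\Phi(K',g')(T)|\le c(T_0,r)\big(\|K-K'\|_{L^2(0,T)}+\|g-g'\|_{L^2(0,T)}\big).\tag{3.3}$$

**Lemma 3.2.** *The function $\Phi(K,g)$ is continuous, and*
$$\langle f,\mathcal N_T^{-1}g\rangle=\int_0^T(\mathcal Jf)^\top Q\,\mathcal Jg.$$

*Proof.* By (3.3) and density, we may take $K,f,g$ continuous. Then $\mathcal N_T=Q^{-1}+\mathcal I$, where $\mathcal I$ has a locally bounded integral kernel.

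Let $T'=T+\delta$ and $r^g=g-\mathcal N_{T'}w_T^g$. Extending $w_T^g$ by zero extends its triple by zero. By (2.3), $r^g$ therefore vanishes on $[0,T]$. On $(T,T']$ it equals
$$g(t)+\int_0^TK(t-s)v_T^g(s)ds=\mathcal Jg(T)+o(1),$$
uniformly in $T\le T_0$. Consequently
$$\|w_{T'}^g-w_T^g\|_2=\|\mathcal N_{T'}^{-1}r^g\|_2=O(\sqrt\delta),\tag{3.4}$$
which implies the continuity.

Next, $\mathcal N_{T'}^{-1}r^f=Qr^f-\mathcal N_{T'}^{-1}\mathcal IQr^f$ and $\|\mathcal IQr^f\|_2=O(\delta)$. Since $w_T^f$ and $r^g$ have disjoint supports,
$$\langle f,w_{T'}^g-w_T^g\rangle=\langle w_{T'}^f,r^g\rangle=\langle\mathcal N_{T'}^{-1}r^f,r^g\rangle=\delta\,\mathcal Jf(T)^\top Q\,\mathcal Jg(T)+o(\delta).$$
Summing over a fine partition proves the identity. ∎

*Proof of Theorem 3.1.*

*Step 1: the system.* Set $E=\mathcal JI$ and $b=\mathcal JK$. Lemma 3.2 gives $\dot P=b^\top QE$ and $\dot\Pi=E^\top QE$.

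For the equation of $E$, suppose first that $K$ is continuous. Let $(p,y,v)$ be the triple of $w_{T+\delta}^I$. By (2.3), the restriction of $w^I_{T+\delta}$ to $[\delta,T+\delta]$, translated to $[0,T]$, is $w_T^{g_\delta}$, where
$$g_\delta(s)=I+\int_0^\delta K(s+\delta-u)v(u)du.$$
Thus $E_{T+\delta}=\mathcal Jg_\delta(T)$. On $[0,\delta]$ we have $y=I+o(1)$ and, by (3.4), $p=P_T+o(1)$. Hence, uniformly on $[0,T]$,
$$g_\delta=I+\delta K(A-MP_T)+o(\delta).$$
The functional $g\mapsto\mathcal Jg(T)$ is linear and bounded for the supremum norm. So the continuous function $E$ has the continuous right derivative $b_T(A-MP_T)$. The integrated form of this equation extends to every $K$ by (3.3).

Finally, both $\operatorname{Ric}(P)$ and $E^\top QE$ start from $Q$ and have derivative
$$\dot P^\top(A-MP)+(A-MP)^\top\dot P.$$
This proves (3.2).

*Step 2: the bijection.* Given $b$, we solve $K=b-\Phi(K,K)$ on $[0,T_0]$. Uniqueness follows from (3.3) and Gronwall's lemma.

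For a solution on $[0,T]$, (2.3) and Lemma 3.2 give $\|v_T^K\|_2\le c\|b\|_{L^2(0,T)}$. Hence, for almost every $T$,
$$|K(T)|\le|b_T|+c\|b\|_{L^2(0,T_0)}\|K\|_{L^2(0,T)}.$$
By Gronwall's lemma, every solution on a subinterval $[0,t_0]$ has norm at most some $r_0$ that depends only on $T_0$ and $\|b\|_{L^2(0,T_0)}$.

Consider the extensions of such a solution with $\|K-b\|_{L^2(t_0,t_0+\delta)}\le1$. Their norms are at most $r=r_0+\|b\|_{L^2(0,T_0)}+1$. By (3.3), $K\mapsto b-\Phi(K,K)$ maps this set into itself and is a contraction, for some $\delta>0$ independent of $t_0$. Starting from $t_0=0$, finitely many steps reach $T_0$.

*Step 3: prescribed paths.* Let $G=\operatorname{Ric}(P)^{-1}\dot P^\top(A-MP)$. Solve $\dot E=EG$ with $E_0=I$, and put $b=E\operatorname{Ric}(P)^{-1}\dot P^\top$. Both $E^\top QE$ and $\operatorname{Ric}(P)$ solve $\dot X=G^\top X+XG$ with $X_0=Q$, so they agree. It follows that (3.1) holds, and Step 2 provides a kernel.

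Conversely, suppose that a kernel has gain $P$. By (3.2) its matrix $E$ is invertible, and (3.1) forces $b=E\operatorname{Ric}(P)^{-1}\dot P^\top$ and $\dot E=EG$. So $b$ is unique, and hence so is $K$.

If $P$ is $C^2$, then $b$ is $C^1$ and $K=b-\Phi(K,K)$ is continuous. By (3.4),
$$|K(T+\delta)-K(T)|\le c\sqrt\delta+c\|K(\cdot+\delta)-K\|_{L^2(0,T)}.$$
Gronwall's lemma shows that $K$ is locally $\frac12$-Hölder. Kolmogorov's criterion then applies to $Y$; see AMP (Remark 5.5). ∎

**Remark 3.3.** Uniqueness can fail for paths that touch the boundary. If $E_{T_0}=0$, changing the signs of $b$ and $E$ after $T_0$ leaves $P$ unchanged.

## 4 The long-horizon limit

Call $K$ *persistent* if, for some invertible matrix $F$, the solution $R$ of
$$R+K*FR=K\tag{4.1}$$
is integrable and $\int_0^\infty R=F^{-1}$.

A constant invertible kernel is persistent, with $F=K^{-1}$ and $R(t)=e^{-t}K$. A diagonal kernel with completely monotone, non-integrable entries is persistent with $F=I$. Indeed, the resolvent of a locally integrable completely monotone kernel is nonnegative and integrable (Gripenberg et al., 1990, Theorem 5.3.1), and its mass is read from the Laplace transform.

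**Theorem 4.1.** *Let $K$ be integrable or persistent. As $T\to\infty$, $\mu_T$ converges in $L^1(\mathbb R_+)$. In particular, $P_T$ has a limit $P_\infty$.*

1. *If $K$ is integrable and $\kappa=\int_0^\infty K$, then*
$$\operatorname{Ric}(P_\infty)=\big[(I-\kappa A)Q^{-1}(I-\kappa A)^\top+\kappa M\kappa^\top\big]^{-1}.$$
*Thus $\kappa$ determines $O(P_\infty)$ up to an orthogonal factor on the left.*
2. *If $K$ is persistent, then $\operatorname{Ric}(P_\infty)=0$. Equivalently,*
$$P_\infty=M^{-1}A+M^{-1/2}O_\infty\Lambda^{1/2}\quad\text{with }O_\infty\text{ orthogonal}.$$
*Every orthogonal matrix arises from some persistent kernel.*
3. *If $K$ is persistent with $F=I$, then $\det O_\infty=1$.*

We first reduce to an integrable kernel. In the integrable case take $F=0$ and $R=K$. In both cases, let $\tilde{\mathcal N}_T$ be the operator built from $R$ and $\tilde A=A+F$ in place of $K$ and $A$.

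Equation (4.1) gives $\mathrm{Id}-\mathbf RF=(\mathrm{Id}+\mathbf KF)^{-1}$. Hence
$$\mathcal N_T^{-1}=(\mathrm{Id}-\mathbf RF)^*\tilde{\mathcal N}_T^{-1}(\mathrm{Id}-\mathbf RF).\tag{4.2}$$
With $e(t)=I-\int_0^tR(s)F\,ds$, this yields
$$\mu_T^\top=(\mathrm{Id}-\mathbf RF)^*\tilde{\mathcal N}_T^{-1}R,\qquad P_T=\langle\tilde{\mathcal N}_T^{-1}R,e\rangle,\qquad\Pi_T=\langle e,\tilde{\mathcal N}_T^{-1}e\rangle.\tag{4.3}$$

The following lemma is a form of the classical stability of finite sections (Gohberg and Feldman, 1974). We write $\tilde{\mathcal N}_\infty$ for the operator on the half-line.

**Lemma 4.2.** *The operators $\tilde{\mathcal N}_T^{-1}$ are bounded on $L^1(0,T)$ and $L^\infty(0,T)$, uniformly in $T$. The bound depends only on $(Q,\tilde A,M)$ and on an integrable majorant of $|R|$. For $f\in L^1(\mathbb R_+)$, $\tilde{\mathcal N}_T^{-1}f$ converges in $L^1$ to the unique integrable solution of $\tilde{\mathcal N}_\infty w=f$.*

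*Proof.* See Appendix B.1. ∎

*Proof of Theorem 4.1.* The convergence follows from (4.3) and Lemma 4.2. By (3.2),
$$\operatorname{Ric}(P_\infty)=\lim_{T\to\infty}\Pi_T/T.$$

*Part 1.* Let $\bar N$ be the matrix in brackets, which is positive definite. Apply $\mathcal N_T$ to the constant function $\bar N^{-1}$. The difference $\mathcal N_T\bar N^{-1}-I$ is uniformly bounded, and it tends to zero as the distance to $\{0,T\}$ grows. So its squared $L^2$ norm is $o(T)$. By (2.3), $\Pi_T=T\bar N^{-1}+o(T)$.

*Part 2.* Here $e(t)\to0$, so $|\Pi_T|\le c\|e\|_{L^2(0,T)}^2=o(T)$.

For a constant invertible $K$ we have $P_T=K^\top\Pi_T$, and (3.2) is the classical Riccati equation $\dot\Pi=\operatorname{Ric}(K^\top\Pi)$. By Kalman (1960), $\Pi_T$ tends to the unique positive definite solution $\Pi_\infty$ of $\operatorname{Ric}(K^\top\Pi)=0$, and $K(A-MK^\top\Pi_\infty)$ is a stable matrix.

Now let $\operatorname{Ric}(P)=0$. Then $P$ is invertible, because $Pz=0$ implies $z^\top Qz=0$. The kernel $K\equiv P^\top$ has $\Pi_\infty=I$, and hence $P_\infty=P$.

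*Part 3.* Let $R^s(t)=(1-s)R(t)+se^{-t}I$ for $s\in[0,1]$. The solution of $K^s=R^s+R^s*K^s$ is persistent with $F=I$, and it joins $K^0=K$ to $K^1=I$. By (4.3), Lemma 4.2 and the resolvent identity, its gains satisfy
$$\sup_T|P_T^s-P_T^{s'}|\le c\|R^s-R^{s'}\|_1.\tag{4.4}$$
So $\det O_\infty\in\{-1,1\}$ is constant along the path. For $K=I$ the matrix $A-MP_\infty$ is stable, and thus $\det(MP_\infty-A)>0$. ∎

The only rotation in dimension one is the identity, which gives the following.

**Corollary 4.3.** *If $N=1$ and $K$ is completely monotone and non-integrable, then*
$$P_\infty=\frac{A+\sqrt{A^2+QM}}{M}.$$
*This is the long-horizon gain of the Markovian model $K=1$.*

The corollary concerns the total mass of the limit of $\mu_T$. It does not say that the weights on different maturities of a non-flat curve are the same for all kernels.

We next identify the rotation. Let $K$ be persistent with $F=I$, and let hats denote Laplace transforms. On the imaginary axis set
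$$\Sigma=\hat R^*Q\hat R+(I-\tilde A\hat R)^*M^{-1}(I-\tilde A\hat R).$$
This function belongs to the Wiener algebra, is positive definite, and equals $M^{-1}$ at infinity. By Gohberg and Krein (1958), it has a unique factorization $\Sigma=\Delta^*\Delta$ with $\Delta(\infty)=M^{-1/2}$ in which $\Delta$ and $\Delta^{-1}$ are each a constant plus the transform of a function in $L^1(\mathbb R_+)$. By uniqueness, these functions are real.

**Proposition 4.4.** *For a persistent kernel with $F=I$, $O_\infty=\Delta(0)\Lambda^{-1/2}$.*

*Proof.* Write $u=\Delta^{-1}M^{-1/2}=I+\hat v$ with $v\in L^1(\mathbb R_+)$. Set
$$y=R+R*v,\qquad p=M^{-1}(\tilde Ay-v),\qquad w=Qy+\tilde A^\top p.$$
On the whole line, $\mathbf R^*w-p$ has transform
$$\Sigma u-(I-\tilde A\hat R)^*M^{-1}=\Delta^*M^{-1/2}-(I-\tilde A\hat R)^*M^{-1}.$$
The constant terms cancel, and the rest is the transform of a function supported on $\mathbb R_-$. So $p=\mathbf R^*w$ on $\mathbb R_+$, and $(p,y,v)$ is the triple of $w$. By (2.3), $\tilde{\mathcal N}_\infty w=R$.

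Lemma 4.2 and (4.3) now give $\mu_T^\top\to w-p=Qy+A^\top p$. Integrating, and using $\hat R(0)=I$, we get
$$P_\infty^\top=\Lambda u(0)+A^\top M^{-1}.$$
Since $\Delta(0)^\top\Delta(0)=\Sigma(0)=\Lambda$, the first term equals $\Delta(0)^\top M^{-1/2}$. ∎

## 5 Fractional kernels

In this section
$$K=\operatorname{diag}(K_i),\qquad K_i(t)=\frac{t^{a_i-1}}{\Gamma(a_i)},\qquad a_i=H_i+\tfrac12,\quad 0<H_i<\tfrac12,$$
where $\Gamma(\cdot)$ is Euler's function. We take $F=I$. The diagonal entries of $R$ and $e$ are given by Mittag-Leffler functions. As $t\to\infty$ they satisfy (Gorenflo et al., 2014)
$$R_i(t)=O(t^{-1-a_i}),\qquad e_i(t)\sim\frac{t^{-a_i}}{\Gamma(1-a_i)}.\tag{5.1}$$
Since $a_i>1/2$, both belong to $L^2(\mathbb R_+)$.

### 5.1 The approach to the limit

**Theorem 5.1.** *Let $L_T=\operatorname{diag}\big(T^{-a_i}/\Gamma(1-a_i)\big)$. Then*
$$\lim_{T\to\infty}L_T^{-1}\operatorname{Ric}(P_T)L_T^{-1}=(M+AQ^{-1}A^\top)^{-1}.$$
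*In particular, for $N=1$,*
$$P_\infty-P_T\sim\frac{Q}{2(A^2+QM)^{3/2}\,\Gamma(\frac12-H)^2}\,T^{-1-2H}.\tag{5.2}$$

*Proof.* Let $\tilde E_T$ be the matrix $E_T$ of the model with kernel $R$ and drift matrix $\tilde A=A+I$. Appendix B.2 shows that
$$E_TL_T^{-1}-\tilde E_T\longrightarrow0.\tag{5.3}$$
The kernel $R$ is integrable with mass $I$. By (3.2) and Theorem 4.1(1),
$$\tilde E_T^\top Q\tilde E_T\longrightarrow(AQ^{-1}A^\top+M)^{-1}.$$
The first claim follows from (3.2). For $N=1$, use in addition that $\operatorname{Ric}'(P_\infty)=-2\sqrt{A^2+QM}$. ∎

### 5.2 The ranking of the Hurst indices

Let $P_\infty^\varepsilon$ be the long-horizon gain of the kernel $\varepsilon K$, with $Q,A,M$ fixed. When $D=0$, this change of kernel gives the same market as multiplying the vol-of-vol by $\varepsilon$.

**Theorem 5.2.** *The equation $\operatorname{Ric}(P)=0$ has exactly one upper triangular solution $P^{\rm up}$ and exactly one lower triangular solution $P^{\rm low}$ with positive diagonal. If $H_1<\dots<H_N$, then*
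$$\lim_{\varepsilon\to\infty}P_\infty^\varepsilon=P^{\rm up},\qquad\lim_{\varepsilon\to0}P_\infty^\varepsilon=P^{\rm low}.$$

These limits depend on the Hurst indices only through their order, and the order acts in opposite ways in the two regimes. For $A=0$ and $M=I$, $P^{\rm up}$ is the Cholesky factor of $Q$.

*Proof. Step 1: triangular solutions.* We show that each choice of signs on the diagonal gives exactly one upper triangular solution, and that no solution has a zero on its diagonal.

The leading $j\times j$ block of $\operatorname{Ric}(P)$ involves only the first $j$ columns of $P$. Suppose that the first $j-1$ columns make the block of size $j-1$ vanish. Put $X=MP-A$, and let $P'$ and $X'$ be the leading blocks of size $j-1$. We have
$$P^\top X+X^\top P=Q+P^\top MP-\operatorname{Ric}(P).$$
As $P$ is upper triangular, it follows that $P'^\top X'+X'^\top P'>0$. Hence $X'$ is invertible.

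The equations $\operatorname{Ric}(P)_{ij}=0$ for $i<j$ form a linear system with matrix $X'^\top$. They determine $(P_{ij})_{i<j}$ as an affine function of $x=P_{jj}$. Then $\operatorname{Ric}(P)_{jj}$ is a quadratic polynomial in $x$ with negative leading coefficient.

At $x=0$ there is a vector $z\ne0$, supported on the first $j$ coordinates, with $Pz=0$. Therefore
$$z_j^2\operatorname{Ric}(P)_{jj}=z^\top\operatorname{Ric}(P)z=z^\top Qz>0.$$
So the polynomial has one positive and one negative root, which completes the induction. Reversing the coordinates gives the lower triangular case.

*Step 2: separation of time scales.* Put $\tau_i=\varepsilon^{-1/a_i}$. For the kernel $\varepsilon K$, the functions $R_i$ and $e_i$ become $\tau_i^{-1}R_i(\cdot/\tau_i)$ and $e_i(\cdot/\tau_i)$. The coercivity constant in (2.3) does not depend on the kernel. Thus (4.3) gives
$$|(P_\infty^\varepsilon)_{ji}|\le c\,\|R_j\|_2\|e_i\|_2\sqrt{\tau_i/\tau_j}.\tag{5.4}$$
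As $\varepsilon\to\infty$, $\tau_i/\tau_j\to0$ for $i<j$. Since $\{\operatorname{Ric}=0\}$ is compact, $P_\infty^\varepsilon$ approaches the finite set of upper triangular solutions.

*Step 3: signs.* Replace $R_i$ by $(1-s)R_i+se^{-t}$ before the dilation. The bound (5.4) is uniform in $s\in[0,1]$, and the gain is continuous in $s$ by (4.4). For large $\varepsilon$, the whole path therefore stays close to a single triangular solution.

At $s=1$ the kernel is the constant matrix $\operatorname{diag}(1/\tau_i)$. Its gain is $\operatorname{diag}(1/\tau_i)\Pi_\infty$, which has positive diagonal. So the solution is $P^{\rm up}$. As $\varepsilon\to0$ the time scales are ordered in reverse, and the same argument gives $P^{\rm low}$. ∎

### 5.3 An explicit rotation

The rotation can detect roughness even when all factors have the same index.

**Example 5.3.** Let $N=2$, $a_1=a_2=a$, $Q=M=I$ and $A=\beta J$, where $\beta>0$ and $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Then
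$$O_\infty=\exp\Big(-\frac\vartheta aJ\Big),\qquad\vartheta=\arcsin\frac{\beta\sin(\pi a/2)}{\sqrt{1+\beta^2}}.$$

Indeed, on the eigenspace where $J$ acts as $\mathrm i$, the symbol is the scalar function
$$\Sigma(\mathrm i\omega)=\frac{1+|(\mathrm i\omega)^a-\mathrm i\beta|^2}{|1+(\mathrm i\omega)^a|^2}.$$
Its factor is given by $\log\Delta(z)=\frac1{2\pi}\int_{\mathbb R}\frac{\log\Sigma(\mathrm i\omega)}{z-\mathrm i\omega}d\omega$. Let $z\downarrow0$ and substitute $s=\omega^a/\sqrt{1+\beta^2}$. This gives
$$\arg\Delta(0)=\frac1{2\pi a}\int_0^\infty\log\frac{1+s^2-2s\sin\vartheta}{1+s^2+2s\sin\vartheta}\,\frac{ds}s.$$
The integral vanishes at $\vartheta=0$ and has derivative $-2\pi$ in $\vartheta$. So $\arg\Delta(0)=-\vartheta/a$, and Proposition 4.4 gives the claim.

As a function of $a\in[0,1]$, $\vartheta$ is strictly concave and vanishes at $0$. Hence $\vartheta/a$ is strictly decreasing. In this model the long-horizon gain determines $H$, in contrast with Corollary 4.3.

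## 6 Application: rough Stein–Stein for two assets

Consider the experiment of AMP (Section 6) with uncorrelated stocks:
$$dS_t^i=S_t^i\big(\theta(Y_t^i)^2dt+Y_t^idB_t^i\big),\qquad Y_t^i=Y_0+\eta\int_0^tK_i(t-s)dW_s^i,\qquad i=1,2.$$
Here $\theta,\eta,Y_0>0$, the pairs $(B^i,W^i)$ are independent, and $d\langle B^i,W^i\rangle=\varrho\,dt$ with $-1/\sqrt2<\varrho<0$.

The gain is diagonal. By (2.5), the initial amount in stock $i$ is $\theta(\xi^*-x_0)\,m_i(T)$, where
$$m_i(T)=1-\frac{2\varrho\eta}\theta(P_T)_{ii}.$$
Thus $m_i$ is the ratio of the position to its myopic part. At later dates, $\mathbb Eh_t^i=\theta Y_0\,m_i(T-t)$.

**Corollary 6.1.** *For every scalar kernel $K_i$ and every horizon,*
$$\frac1{1+\sqrt2|\varrho|}\le m_i(T)\le\frac1{1-\sqrt2|\varrho|},$$
*and both bounds are sharp. If $K_i$ is fractional with $H_i\in(0,1/2)$, then*
$$m_i(T)=1+\frac{2|\varrho|\theta\eta+o(1)}{\Gamma(H_i+\frac32)}\,T^{H_i+1/2}\qquad\text{as }T\to0,$$
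$$m_i(T)=\frac1{1-\sqrt2|\varrho|}-\frac{|\varrho|+o(1)}{2\sqrt2\,\theta^2\eta^2\,\Gamma(\frac12-H_i)^2}\,T^{-1-2H_i}\qquad\text{as }T\to\infty.$$

*Proof.* For each stock, $Q=\theta^2$, $A=-2\varrho\theta\eta$ and $M=2\eta^2(1-2\varrho^2)$. Hence $A^2+QM=2\theta^2\eta^2$, and the roots of $\operatorname{Ric}$ are
$$\pm\frac{\theta}{\sqrt2\,\eta\,(1\pm\sqrt2\varrho)}.$$
The bounds and their sharpness follow from Theorem 3.1. As $T\to0$, $E_T=1+o(1)$ and $b_T=K_i(T)+o(1)$, so (3.1) gives the first expansion. The second follows from Corollary 4.3 and (5.2). ∎

Let $H_1<H_2$ and $m>x_0$. The rough stock is then overweighted at all sufficiently short horizons, and the smooth stock at all sufficiently long ones. This proves the two extreme regimes seen in the simulations of AMP.

The preference for the smooth stock is, however, a transient effect of order $T^{-1-2H_1}$. Both ratios tend to the largest value that any kernel can produce, and this value depends on neither $H$ nor $\eta$. For the leverage $\varrho=-0.7$ used by AMP, it is about $99.5$.

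**Remark 6.2.** If the stocks have correlation $\rho$, the eigenvalues of $U-2CC^\top$ are $1-\varrho^2(2\pm\rho)$. In the correlated simulations of AMP one of them is negative. Those simulations lie outside (2.2), and we make no claim about the short positions observed there.

## Appendix A. Proof of the verification result

Let $\mathcal E$ be the stochastic exponential of $-\int h^\top(\lambda\,dt+dB)$, so that $X^*=\xi^*+(x_0-\xi^*)\mathcal E$. Let $\mathcal G$ be the $L^2$ closure of the linear space of admissible terminal wealths with zero initial capital.

For any wealth process, (2.4) and Itô's formula show that $\Gamma X^2-\int\Gamma|\alpha+hX|^2dt$ is a local martingale. Localization and Fatou's lemma give
$$\mathbb EX_T^2\ge\Gamma_0X_0^2\quad\text{for admissible }\alpha,\qquad\mathbb E\big[(\mathcal E_T/\mathcal E_t)^2\mid\mathcal F_t\big]\le\Gamma_t\le1.\tag{A.1}$$

*Step 1: short intervals.* The vectors $(h_t,\lambda_t)$ are Gaussian. Their second moments are bounded on $[0,T]$, because $\|\mu_{T-t}\|_2\le c\|K\|_{L^2(0,T)}$. By Jensen's inequality, $\int_s^{s'}(|h|^2+|\lambda|^2)$ has an exponential moment of any prescribed order once $s'-s$ is small enough. Write
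$$\frac{\mathcal E_t}{\mathcal E_s}=\mathcal M_t^{1/8}\exp\int_s^t\Big(\frac72|h|^2-h^\top\lambda\Big),$$
where $\mathcal M$ is the stochastic exponential of $-8\int_s^\cdot h^\top dB$. The supremum of a nonnegative local martingale started at $1$ has a moment of order $1/2$. So the suprema of both factors over a short interval belong to $L^4$.

We can therefore choose $0=t_0<\dots<t_k=T$ such that
$$\sup_{t_{j-1}\le t\le t_j}\mathcal E_t/\mathcal E_{t_{j-1}}\in L^2\qquad\text{for each }j.$$

*Step 2: approximation.* Let $G_j=\mathcal E_{t_j}/\mathcal E_{t_{j-1}}$. Let $G_j^n$ be the value at $t_j$ of the same ratio process, stopped when it reaches $n>1$. By dominated convergence, $G_j^n\to G_j$ in $L^2$.

The product $\prod_jG_j^{n_j}$ is the terminal value of a bounded wealth process started at $1$. Telescoping and (A.1) give
$$\Big\|\prod_jG_j^{n_j}-\mathcal E_T\Big\|_2\le\sum_jn_1\cdots n_{j-1}\|G_j^{n_j}-G_j\|_2.$$
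Choosing $n_1,n_2,\dots$ successively makes the right side arbitrarily small. Hence $\mathcal E_T\in1+\mathcal G$.

*Step 3: conclusion.* By (A.1), $\mathcal E_T$ is the element of least norm in $1+\mathcal G$. It is thus orthogonal to $\mathcal G$, and $\mathbb E\mathcal E_T=\mathbb E\mathcal E_T^2=\Gamma_0<1$. This gives the stated mean and variance of $X_T^*$.

If $X_T$ is admissible with mean $m$, then $X_T-X_T^*$ is a centred element of $\mathcal G$. Therefore
$$\operatorname{Var}X_T=\operatorname{Var}X_T^*+\|X_T-X_T^*\|_2^2.$$
Finally, $\mathbb E(\mathcal E_T-1)\ne0$. So the profits of the strategies in Step 2 can be rescaled to have mean exactly $m-x_0$, and the resulting terminal wealths converge to $X_T^*$. ∎

## Appendix B. Proofs of some technical results

Write $\tilde{\mathcal N}_T=Q^{-1}+\mathcal I$. The integral kernel of $\mathcal I$ is bounded by $n(t-s)$, where
$$n(u)=c\Big(|R(|u|)|+\int_0^\infty|R(|u|+z)|\,|R(z)|\,dz\Big)$$
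belongs to $L^1(\mathbb R)$. Put $\epsilon(\ell)=\int n(u)\min(1,|u|/\ell)\,du$, which tends to $0$ as $\ell\to\infty$. For a scalar function $\chi$, let $[\mathcal I,\chi]w=\mathcal I(\chi w)-\chi\mathcal Iw$.

### B.1 Proof of Lemma 4.2

We use a commutator argument in the manner of Sjöstrand (1995). Let $f$ be bounded and $w=\tilde{\mathcal N}_T^{-1}f$. Then $w=Q(f-\mathcal Iw)$ is bounded, since $R\in L^2_{\rm loc}$. Set
$$\|w\|_{(\ell)}=\sup_x\|w\|_{L^2(x-\ell,x+\ell)},\qquad\chi_x(t)=(1-|t-x|/\ell)^+.$$
Minkowski's inequality gives $\|[\mathcal I,\chi_x]w\|_2\le2\epsilon(\ell)\|w\|_{(\ell)}$. By coercivity,
$$\|w\|_{(\ell)}\le4\sup_x\|\chi_xw\|_2\le c\big(\sqrt\ell\,\|f\|_\infty+\epsilon(\ell)\|w\|_{(\ell)}\big).$$
Fixing $\ell$ large, we obtain $\|w\|_{(\ell)}\le c\|f\|_\infty$.

Now split $n$ into a bounded, compactly supported part and a part with small $L^1$ norm. The equation $w=Q(f-\mathcal Iw)$ yields
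$$\|w\|_\infty\le c\|f\|_\infty+c\|w\|_{(\ell)}+\tfrac12\|w\|_\infty.$$
This proves the $L^\infty$ bound. The $L^1$ bound follows by symmetry and duality.

The operator $\tilde{\mathcal N}_T$ is the compression of $\tilde{\mathcal N}_\infty$ to $[0,T]$. If $q\in\{1,2\}$ and $w\in L^q$ solves $\tilde{\mathcal N}_\infty w=f$, it follows that
$$\|\tilde{\mathcal N}_T^{-1}f-w\|_q\le c\|w1_{(T,\infty)}\|_q\longrightarrow0.$$
In particular, integrable solutions are unique. For $f\in L^1\cap L^2$, coercivity provides a solution in $L^2$, and it is integrable by the $L^1$ bound and Fatou's lemma. Density and the uniform bound extend the convergence to every $f\in L^1$. ∎

### B.2 Proof of (5.3)

Fix $i$ and write $a=a_i$. Let $f$ be the $i$-th column of $e$, and let $w_T=\tilde{\mathcal N}_T^{-1}f$, which is continuous on $[0,T]$. By (4.2), $w_T(T)$ is the $i$-th column of $QE_T$. By (5.1), $n(u)=O(|u|^{-3/2})$ at infinity.

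*Step 1: a weighted bound.* Let $\varpi(t)=(\ell+t)^a$. We claim that
$$\sup_{t\ge0}\int_0^\infty n(t-s)\Big|1-\frac{\varpi(t)}{\varpi(s)}\Big|\,ds\longrightarrow0\qquad\text{as }\ell\to\infty.$$
Fix $\delta\in(0,1/2)$. The region $|s-t|\le\delta(\ell+t)$ contributes at most $c\delta$. Since $a<1$, the complementary region contributes, for large $\ell$, at most
$$\int_{\delta\ell}^\infty n+c\big(\delta(\ell+t)\big)^{-3/2}\int_0^t\frac{\varpi(t)}{\varpi(s)}ds\le\int_{\delta\ell}^\infty n+c\,\delta^{-3/2}\ell^{-1/2}.$$
The claim follows.

Apply Lemma 4.2 to the identity $\tilde{\mathcal N}_T(\varpi w_T)=\varpi f+[\mathcal I,\varpi]w_T$. For a fixed large $\ell$, the claim lets us absorb the commutator, and $\varpi f$ is bounded by (5.1). Hence, uniformly in $T$,
$$|w_T(t)|\le c(1+t)^{-a}.$$

*Step 2: localization at the horizon.* Let $x$ be the $i$-th basis vector divided by $\Gamma(1-a)$, and set
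$$z_T=T^aw_T-\tilde{\mathcal N}_T^{-1}x.$$
Step 1 and Lemma 4.2 give $|z_T(s)|\le c(T/s)^a$. By (5.1), $\tilde{\mathcal N}_Tz_T=T^af-x$ tends to zero uniformly on $[T-\ell,T]$, for each fixed $\ell$.

Take $\chi(t)=(1-(T-t)/\ell)^+$ and $T>4\ell$. In the integral defining $[\mathcal I,\chi]z_T(t)$, the range $s\ge T/2$ contributes at most $c\,\epsilon(\ell)$. The range $s<T/2$ contributes only when $t\ge T-\ell$, and then at most
$$cT^{-3/2}\int_0^{T/2}(T/s)^ads=O(T^{-1/2}).$$
Lemma 4.2, applied to $\chi z_T$, gives $\limsup_T|z_T(T)|\le c\,\epsilon(\ell)$. Letting $\ell\to\infty$ shows that $z_T(T)\to0$. Since $(\tilde{\mathcal N}_T^{-1}x)(T)=Q\tilde E_Tx$, this is the $i$-th column of (5.3). ∎
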